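# Near Age-Optimal Replication of Synchronized Flows over Slotted Channels with Errors: A Kraft Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study packet replication in a discrete-time status updating system with $N$ synchronized flows and $M\le N$ servers. Each copy is lost independently with probability $q\in(0,1)$, and outcomes are fed back after every slot. Up to an additive constant that depends only on $q$, we determine which mean delays can be achieved jointly for refreshing the flows after each update. The answer is a Kraft inequality. It yields one causal policy that minimizes, within such a constant, the expected time-average of every order statistic of the ages. If $N\le M^{3/2}$ and the long-run averages of the arrival pattern exist, the optimal maximum age exceeds the age at the transmitter by $N/(M(1-q))+\bar H+\log^*M+O(1)$, where $\bar H$ is a Shannon entropy of the arrival pattern.

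## I. Introduction

Monitoring and control applications need recent information about many sources at once. Freshness is commonly measured by the *age of information* $\Delta(t)=t-U(t)$, where $U(t)$ is the time stamp of the freshest delivered packet [3], [4].

Sun and Kompella [1] showed that synchronized flows can often be scheduled without any tradeoff: one Maximum Age First, Last Generated First Served (MAF-LGFS) policy minimizes all symmetric, non-decreasing age penalties in stochastic order. They proved this, in the presence of transmission errors, for three systems. These are exponential servers without replication, exponential servers with replication, and slotted servers without replication.

This paper asks what happens in the fourth system, *slotted servers with replication*. Here two copies of a packet can succeed in the same slot, which wastes a success. Replication thus helps the last few flows that still await an old update, but it delays all later updates.

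We assume $N\ge M$, equal initial ages, independent errors, and feedback after each slot. All additive constants depend only on $q$. Our contributions are as follows.

- We propose a *square-root replication* policy. In each window of $\lfloor N/M\rfloor$ slots, it divides a unit budget among the updates. An update with share $f$ reaches all flows after a mean delay of at most
$$\frac{N}{M(1-q)}+\log_{1/q}\min\{1/f,M\}+\log^*(Mf)+O(1).$$
A similar bound holds for reaching any given number of flows (Theorem 1).

- Every causal policy obeys matching lower bounds, with random shares that sum to at most one in each window (Theorem 2). Delays therefore behave like the codeword lengths of a prefix code. In particular, the stochastic-order optimality of [1] does not extend to this system (Corollary 1).

- Choosing the shares as in a Shannon code minimizes the expected time-average of the $k$-th largest age within a constant. This holds for all $k$ at once, and for all synchronized arrivals under which the transmitter's own time-average age is finite (Theorem 3). It gives the entropy formula in the abstract (Corollary 2). It also shows that, with an update in every slot, the reduction in maximum age due to replication is unbounded exactly when $M^2/N$ is unbounded (Corollary 3).

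## II. Related Work

Optimality of MAF over a single unreliable channel was proved in [5] for the sum age in symmetric networks, and in [6] for the maximum age. The multi-channel policies of [7], [8] assign channels to flows by matchings. The closest age results are those of [1], which extends [2]. Its Theorem 3 shows that the discrete-time policy DT-MAF-LGFS is optimal among policies that do not replicate. Replication for a single flow was studied in [9], and rateless coding of an update over parallel channels in [10].

Replication has a longer history in delay minimization [11]–[13]. Borst, Boxma, Groote, and Mauw [11] considered slotted, unreliable servers like ours and showed that spreading the copies evenly minimizes the mean response time. Replicating only the last unfinished tasks of a job is analyzed in [13]. The mechanism behind our $\log^*$ term is also known: in parallel load balancing, giving the survivors of each round more attempts finishes in about $\log^*$ rounds [14].

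These ideas concern the clearing of a given set of tasks. In status updating, one success counts toward every update that the flow has not yet received, so the tasks of different updates overlap. To our knowledge, the resulting tradeoff among updates has not been characterized before.

The step from a Kraft inequality to an entropy is the classical source coding argument [15]. Codeword lengths enter age problems directly in [16]. In our model nothing is encoded, and the inequality arises from scheduling.

## III. System Model

### A. Notations and Definitions

Write $x^+=\max\{x,0\}$ and $\log^+x=(\log x)^+$. Let $x_{[k]}$ be the $k$-th largest entry of a vector. Define $\tau_0=1$, $\tau_{n+1}=2^{\tau_n}$, and
$$\log^*x=\min\{n\ge0:x\le\tau_n\}.$$
The symbol $C$ denotes a positive constant that depends only on $q$ and may change between occurrences. The term $O(1)$ denotes a quantity bounded in absolute value by such a constant.

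### B. Queueing System Model

There are $N$ flows and $M\le N$ servers. Slot $t$ is the interval $[t,t+1)$, for $t=0,1,\ldots$. As in [1], the flows are *synchronized*: the $i$-th packet of each flow is generated at time $S_i$ and reaches the transmitter at time $A_i\ge S_i$. The integer sequence $\mathcal I=\{S_i,A_i\}$ is arbitrary and fixed. Out-of-order arrivals are allowed.

In slot $t$, the scheduler assigns $r_n(t)\ge0$ servers to flow $n$, with $\sum_nr_n(t)\le M$. These servers may carry any packets of that flow which have arrived by time $t$. Each transmission succeeds independently with probability $p=1-q\in(0,1)$. Successful packets are delivered, and all outcomes become known, at time $t+1$. The discrete-time model of [1] is the case $r_n(t)\le1$. The number of *extra copies* in slot $t$ is
$$X_t=\sum_n(r_n(t)-1)^+\le M.$$

Let $\Pi$ be the set of possibly randomized policies that do not know future transmission outcomes. Our lower bounds allow these policies to know all of $\mathcal I$.

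### C. Age Metrics

All flows start with a common time stamp $w\le0$. Let $\Delta_n(t)$ be the age of flow $n$, and define
$$\bar\Delta_{[k],\pi}=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\Delta_{[k],\pi}(t).$$
Let $W(t)$ be the maximum of $w$ and all $S_i$ with $A_i\le t$, and put $W(-1)=w$. The age at the transmitter is $\Delta_0(t)=t-W(t)$. Its time-average $\bar\Delta_0$ is also defined by a limit superior. The *weight* of slot $a$ is
$$g_a=W(a)-W(a-1)\ge0.$$

For $t\ge a$, let $\mathcal R_a(t)$ be the set of flows with no successful transmission in slots $a,\ldots,t-1$, and let $R_a(t)=|\mathcal R_a(t)|$. These sets grow with $a$ and shrink with $t$. The *refresh delay* of rank $k\in\{1,\ldots,N\}$ is
$$D_{a,k}=\min\{u\ge0:R_a(a+u)<k\}.$$
Thus $D_{a,1}$ is the time needed to reach every flow, starting from slot $a$.

**Lemma 1.** *Under every policy,*
$$\Delta_{[k]}(t)\ge\Delta_0(t)+\sum_{a=0}^t g_a\mathbf 1\{D_{a,k}>t-a\}.\tag{1}$$
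*Equality holds if every transmission carries the freshest available packet of its flow.*

*Proof.* Let $j$ be the smallest $a\in[0,t]$ with $R_a(t)\ge k$. The right side of (1) equals $t-W(j-1)$. Every flow in $\mathcal R_j(t)$ has a time stamp of at most $W(j-1)$, which proves (1). If only freshest packets are sent, fewer than $k$ flows have a time stamp below $W(j-1)$, which gives equality. ∎

## IV. Multi-flow Status Update Scheduling: The Discrete-time Case with Replications

### A. Achievable Refresh Delays

Let $L=\lfloor N/M\rfloor$, and partition the slots into consecutive *windows* of length $L$. A *share sequence* is a sequence $\boldsymbol f=(f_a)_{a\ge0}$ of nonnegative numbers such that
$$\sum_{a\in B}f_a\le1\quad\text{for every window }B.\tag{2}$$

**Definition 1.** *MAF-LGFS with Square-root Replications, SR($\boldsymbol f$).* In slot $t$, the policy operates as follows.

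1. Order the flows by their last successful slot, earliest first. Flows with no success come first, and ties are broken arbitrarily.
2. Give flow $n$ the copy number
$$r_n=\max\Big\{1,\ \max_{a\le t:\ n\in\mathcal R_a(t)}\Big\lfloor\sqrt{Mf_a/R_a(t)}\Big\rfloor\Big\},$$
and put $X_t=\sum_n(r_n-1)$.
3. For each of the first $M-X_t$ flows, send $r_n$ copies of its freshest available packet.

A selected flow repeats its freshest packet if that packet was already delivered, and sends a dummy if none has arrived. Neither affects the age. The order in Step 1 is a MAF order, and SR($\boldsymbol0$) has the same sorted age process, in distribution, as DT-MAF-LGFS.

The policy is feasible. Each $\mathcal R_a(t)$ is an initial segment of the order, so a flow with $r_n\ge r\ge2$ has position at most $M/r^2$. Hence
$$X_t\le M\sum_{r\ge2}r^{-2}<2M/3.\tag{3}$$
More than $M/3$ flows are therefore served. They include all flows with $r_n\ge2$, and exactly $M$ servers are used.

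For real $k\ge1$ and $f\in[0,1]$, define
$$\gamma_k=\frac{N-k+1}{Mp},\qquad
\psi_k(f)=\log^+_{1/q}\frac{M}{\max\{Mf,k\}}+\log^*\frac{Mf}{k}.$$
The term $\gamma_k$ is the time needed at full throughput. The first term of $\psi_k$ is the time that plain retransmission needs to reduce $M$ waiting flows to $\max\{Mf,k\}$. The second is the time needed to finish with a budget of $Mf$ extra copies.

**Theorem 1.** (Discrete-time, replications, achievability) *If $N\ge M$ and $q\in(0,1)$, then for every deterministic share sequence $\boldsymbol f$, the policy SR($\boldsymbol f$) satisfies*
$$\mathbb E D_{a,k}\le\gamma_k+\psi_k(f_a)+C\quad\text{for all }a\text{ and }k.$$

*Proof.* See Appendix A. ∎

**Theorem 2.** (Discrete-time, replications, Kraft inequality) *If $N\ge M$ and $q\in(0,1)$, then for every $\pi\in\Pi$ there is a random sequence $\boldsymbol f$, satisfying (2) on every sample path, such that*
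$$\mathbb E D_{a,k}\ge\gamma_k+\mathbb E\,\psi_k(f_a)-C\quad\text{for all }a\text{ and }k.$$
*If $\pi$ never replicates, one can take $\boldsymbol f=\boldsymbol0$.*

*Proof idea.* To leave plain retransmission after $s$ slots, an update needs about $Mq^s$ extra copies. These copies delay the later updates of its window. Updates can share extra copies, but only if some of them wait. Appendix B accounts for both costs. ∎

Together, the theorems describe all achievable mean refresh delays. Given any $\pi$, draw $\boldsymbol f$ in advance from the law in Theorem 2 and run SR($\boldsymbol f$). The resulting policy is at most $C$ slots slower than $\pi$ in the mean, simultaneously for all $a$ and $k$. In terms of the lengths $\ell_a=\log_{1/q}(1/f_a)$, condition (2) is Kraft's inequality $\sum_{a\in B}q^{\ell_a}\le1$.

We will use the following properties of $\psi_k$.

**Lemma 2.**

*(a) If $0\le f\le f'\le1$, then $\psi_k(f)\ge\psi_k(f')-C$. If also $f>0$, then $\psi_k(f)\le\psi_k(f')+\log_{1/q}(f'/f)$.*

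*(b) If $K\ge k$, then $\psi_k(f)\le\psi_K(f)+2\log_{1/q}(K/k)+C$.*

*(c) If $(h_a)_{a\in B}$ is a probability vector and $\boldsymbol f$ is a share sequence, then*
$$\sum_{a\in B}h_a\psi_k(f_a)\ge\sum_{a\in B}h_a\psi_k(h_a)-C.$$

*Proof.* Since $\tau_n^2\le\tau_{n+1}$, we have $\log^*(x^2)\le\log^*x+1$. Hence, for $x\ge0$ and $y\ge1$,
$$0\le\log^*(xy)-\log^*x\le\log^*y+1\le\log_{1/q}y+C.\tag{4}$$
This gives (b).

For (a), we may assume $k\le M$. Replacing $f$ and $f'$ by their maxima with $k/M$ changes neither value of $\psi_k$ and does not increase $f'/f$. Now apply (4) with $x=Mf/k$ and $y=f'/f$.

By (a), $\psi_k(f_a)\ge\psi_k(h_a)-C-Cf_a/h_a$ whenever $h_a>0$. Multiplying by $h_a$ and summing proves (c). ∎

**Corollary 1.** *Let $M\le N\le M^{3/2}$. For each single slot $a$, some policy has $\mathbb ED_{a,1}\le\gamma_1+\log^*M+C$. However, under every policy, every window contains a slot $a$ with*
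$$\mathbb ED_{a,1}\ge\gamma_1+\log^*M+\log_{1/q}L-C.$$

*Proof.* For the first claim, take $f_a=1$ in Theorem 1. For the second, combine Theorem 2 with Lemma 2(c) for $h_a=1/L$, and use $M/L\ge\sqrt M$. ∎

Suppose a fresh update arrives in every slot and $w=-1$. By Lemma 1, a policy that minimized all symmetric, non-decreasing penalties in stochastic order would minimize every $\mathbb ED_{a,1}$. For large $L$, Corollary 1 shows that no policy comes close to doing so.

### B. Time-average Age

Let $G_B=\sum_{a\in B}g_a$. Define the *Shannon shares* by
$$f_a^*=g_a/G_B\quad(a\in B),$$
with $f_a^*=0$ if $G_B=0$.

The policy SR($\boldsymbol f^*$) needs no knowledge of future arrivals. The share $f_a^*$ affects Step 2 only when $R_a(t)\le M/4$. This requires $t\ge a+L$, and by then the window of $a$ has ended. The policy also does not use $q$ or $k$.

**Theorem 3.** (Discrete-time, replications, near age-optimality) *If (i) $N\ge M$, (ii) $q\in(0,1)$, and (iii) $\bar\Delta_0<\infty$, then for every $k$,*
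$$\Theta_k-C\le\inf_{\pi\in\Pi}\bar\Delta_{[k],\pi}\le\bar\Delta_{[k],\mathrm{SR}(\boldsymbol f^*)}\le\Theta_k+C,$$
*where*
$$\Theta_k=\gamma_k+\limsup_{T\to\infty}\frac1T\sum_{t<T}\big[\Delta_0(t)+g_t\psi_k(f_t^*)\big].$$
*The same policy is within $C$ of the optimal expected time-average of every penalty $\sum_kc_k\Delta_{[k]}$ with $c_k\ge0$ and $\sum_kc_k=1$. Without replication,*
$$\bar\Delta_{[k],\text{DT-MAF-LGFS}}=\bar\Delta_0+\gamma_k+\log^+_{1/q}(M/k)+O(1).\tag{5}$$

*Proof.* See Appendix C. ∎

If (iii) fails, every policy has infinite time-average age.

Define the entropy of a window, and its weighted long-run average, by
$$H_B=\sum_{a\in B}f_a^*\log_{1/q}\frac1{f_a^*},\qquad
\bar H=\lim_{T\to\infty}\frac1T\sum_{B\subset[0,T)}G_BH_B.$$

**Corollary 2.** *Under the conditions of Theorem 3, suppose that $N\le M^{3/2}$ and that $\bar\Delta_0$ and $\bar H$ exist as limits. Then the optimal time-average maximum age is*
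$$\inf_{\pi\in\Pi}\bar\Delta_{[1],\pi}=\bar\Delta_0+\frac N{M(1-q)}+\bar H+\log^*M+O(1).$$

*Proof.* If $f\ge M^{-3/4}$, then $\psi_1(f)$ is within $2$ of $\log_{1/q}(1/f)+\log^*M$. For smaller $f>0$, it lies between zero and this quantity. A window has at most $\sqrt M$ slots, so its shares below $M^{-3/4}$ satisfy
$$\sum f\big(\log_{1/q}(1/f)+\log^*M\big)\le\sqrt M\,\big(CM^{-5/8}+M^{-3/4}\log^*M\big)\le C.$$
Hence $\sum_{a\in B}g_a\psi_1(f_a^*)=G_B(H_B+\log^*M+O(1))$. Sum over the windows and use $\sum_{a<T}g_a=T+o(T)$, which is shown in Appendix C. ∎

For example, if $N=M$, then $\bar H=0$. Replication then lowers the maximum age from $\bar\Delta_0+\log_{1/q}M+O(1)$ to $\bar\Delta_0+\log^*M+O(1)$.

**Corollary 3.** *Let $N\ge M$ and $S_i=A_i=(i-1)P$, where $1\le P\le L$. Put $x=PM^2/(kN)$. Then*
$$\bar\Delta_{[k],\text{DT-MAF-LGFS}}-\inf_{\pi\in\Pi}\bar\Delta_{[k],\pi}=\log^+_{1/q}x-\log^*x+O(1).$$

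*Proof.* After the first window, every positive $f_a^*$ is within a factor of $4$ of $PM/N$. By Theorem 3 and Lemma 2(a), the difference is $\psi_k(0)-\psi_k(PM/N)+O(1)$, which is the stated expression. ∎

The large gains are confined to the oldest flows. Since $\sum_k\log^+_{1/q}(M/k)\le CM$, DT-MAF-LGFS remains within a constant of optimal for the average age of the $N$ flows.

## V. Conclusion

For $N\ge M$ synchronized flows on slotted channels with independent errors, the mean refresh delays achievable by replication are described by a Kraft inequality, up to an additive constant. Square-root replication with Shannon shares is near age-optimal for every order statistic. We have not optimized the constant, and it is not claimed to be uniform in $q$. Penalties that are nonlinear in the sorted ages are not covered.

## Appendix A: Proof of Theorem 1

Put $b_a=Mf_a$. We first bound the interference from earlier updates.

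**Lemma 3.** *Under SR($\boldsymbol f$), for every slot $j$,*
$$\mathbb E\sum_{t\ge j}X_t\mathbf 1\{R_j(t)\ge M\}\le CM.$$

*Proof.* Slot $a$ requests extra copies at time $t$ only if $R_a(t)\le b_a/4$, and it then requests at most $\sqrt{b_aR_a(t)}$ of them. If $R_j(t)\ge M$, only slots $a<j$ can make such a request.

Once $R_a(t)\le M/3$, all flows of $\mathcal R_a(t)$ are served, by (3). From then on, the conditional mean of $R_a$ contracts by a factor of at most $q$ per slot, and that of $\sqrt{R_a}$ by a factor of at most $\sqrt q$. Therefore
$$\mathbb E\sum_{t\ge j}X_t\mathbf 1\{R_j(t)\ge M\}\le\frac1{1-\sqrt q}\sum_{a<j}\mathbb E\sqrt{b_a\min\{R_a(j),b_a\}}.\tag{6}$$
By (2), the terms with $j-a\le96L/p$ contribute at most $CM$.

Now consider the older terms. While $R_a(t)>M/3$, more than $M/3$ flows of $\mathcal R_a(t)$ are served. The decrement $d$ of $R_a$ in such a slot satisfies, conditionally on the past,
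$$\mathbb Ee^{-d/M}\le\big(1-p(1-e^{-1/M})\big)^{M/3}\le e^{-p/6}.$$
Iterating gives $\Pr(R_a(a+u)>M/3)\le e^{N/M-pu/6}$.

For $j-a>96L/p$, take $u=\lfloor(j-a)/2\rfloor$. Then $N/M<2L\le pu/12$, and so
$$\mathbb E\min\{R_a(j),M\}\le Me^{-pu/12}+Mq^u\le2Me^{-pu/12}.$$
By Jensen's inequality, the corresponding summand in (6) is at most $\sqrt2\,Me^{-pu/24}$. These bounds sum to at most $CM$. ∎

*Proof of Theorem 1.* Fix $j$ and $k$. Write $R=R_j$ and $b=b_j$. We divide the refresh delay into four phases, stopping early if $R<k$.

*Phase 1: until $R<\max\{k,M\}$.* All served flows belong to $\mathcal R_j$, so the conditional mean decrement is at least $p(M-X_t)$. The total decrement is at most $N-k+M$. By Lemma 3, the mean duration is at most $(N-k+M)/(Mp)+C\le\gamma_k+C$. This completes the proof if $k\ge M$.

*Phase 2: until $R\le M/3$.* The mean decrement per slot is at least $pM/3$, and the total decrement is at most $M$. The mean duration is at most $3/p$.

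*Phase 3: geometric decay.* All remaining flows are now served. For $0<z\le M$, Markov's inequality bounds the mean time until $R<z$ by
$$\sum_{v\ge0}\min\{1,Mq^v/z\}\le\log_{1/q}(M/z)+C.$$
If $b\le k$, take $z=k$, which completes the proof.

Otherwise, choose a constant $y_0\ge2$ such that $qy_0^2\ge2$ and $q^{-y_0x/2}\ge y_02^x$ for all $x\ge1$. Take $z=b/y_0^2$. The mean duration is at most $\log_{1/q}(M/b)+C$.

*Phase 4: replication.* Let $y_{i+1}=q^{-y_i/2}$. By induction, $y_i\ge y_0\tau_i$. If $R\le b/y_i^2$, every remaining flow receives more than $y_i-1$ copies. By Markov's inequality, the conditional probability that $R>b/y_{i+1}^2$ after the next slot is at most
$$\frac{q^{y_i-1}y_{i+1}^2}{y_i^2}=\frac1{qy_i^2}\le\frac12.$$
Passing from level $i$ to level $i+1$ therefore takes at most $1+2/(qy_i^2)$ slots in the mean. At level $n=\log^*(b/k)$, we have $R\le b/y_n^2<k$. Since $\sum_iy_i^{-2}\le C$, the mean duration is at most $\log^*(b/k)+C$.

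Adding the four durations proves the theorem. ∎

## Appendix B: Proof of Theorem 2

Fix $\pi\in\Pi$, and define the stopping times
$$\sigma_a=\min\{t\ge a:R_a(t)<2M\}.$$
They are non-decreasing in $a$. At most $M$ flows succeed in a slot, so whenever $\sigma_a<\infty$,
$$\sigma_a\ge a+L-1,\qquad R_a(\sigma_a)\ge M.\tag{7}$$
In particular, $\sigma_a$ is no earlier than the last slot of the window of $a$. For finite $\sigma_a$, put
$$\omega_a=\frac1M\sum_{t=a}^{\sigma_a-1}X_t,\qquad
m_a=\#\{a'>a\text{ in the window of }a:\sigma_{a'}=\sigma_a\}.$$

We measure the extra copies near slot $t$ by
$$\hat X_t=\sup_{u\ge0}X_u\,q^{|u-t|/2}\le M.$$
Finally, define
$$s(\sigma)=\min\{s\ge0:\hat X_{\sigma+s}>Mq^s\}\in\{1,2,\ldots,\infty\},\qquad s_a=s(\sigma_a).$$
The variable $s_a$ depends on the future, and we use it only in sample-path arguments.

The first lemma bounds the time spent before $\sigma_a$.

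**Lemma 4.** *If $\mathbb E\sigma_a<\infty$, then*
$$\mathbb E[\sigma_a-a]\ge\gamma_1-\frac3p+\frac p2\,\mathbb E\omega_a+\frac14\,\mathbb Em_a.$$

*Proof.* We have $1-q^r\le pr-p^2(r-1)^+$ for every integer $r\ge0$. The conditional mean decrement of $R_a$ in slot $t$ is thus at most $pM-p^2X_t$. The total decrement before $\sigma_a$ exceeds $N-2M$, so
$$\mathbb E[\sigma_a-a]\ge\gamma_1-2/p+p\,\mathbb E\omega_a.\tag{8}$$

Next, toss a success coin for every server in every slot, including idle servers. Let $Y_m$ count the successful coins in slots $a,\ldots,a+m-1$. The process $\exp(pm/2-Y_m/M)$ is a supermartingale. Hence $\xi=\sup_{m\ge0}(pm/2-Y_m/M)$ satisfies $\Pr(\xi>y)\le e^{-y}$, and $\mathbb E\xi\le1$.

By monotonicity, $\sigma_{a+m_a}=\sigma_a$. So more than $N-2M$ successes occur in slots $a+m_a,\ldots,\sigma_a-1$, and
$$Y_{\sigma_a-a}\ge N-2M+M(pm_a/2-\xi).$$
Wald's identity now gives $\mathbb E[\sigma_a-a]\ge\gamma_1-3/p+\mathbb Em_a/2$. Averaging this with (8) proves the lemma. ∎

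The second lemma bounds the time spent after $\sigma_a$.

**Lemma 5.** *If $\sigma_a<\infty$ almost surely and $k\le M$, then $V=D_{a,k}-(\sigma_a-a)$ satisfies*
$$\mathbb EV\ge\mathbb E\,\psi_k(q^{s_a})-C.$$

*Proof.* Write $\rho_v=R_a(\sigma_a+v)$ and $x_v=X_{\sigma_a+v}$. By (7), $\rho_0\ge M$, and $V=\min\{v:\rho_v<k\}$.

Condition on the past and on the assignment in slot $\sigma_a+v$. Then $\rho_{v+1}$ is a sum of independent Bernoulli variables, with mean $\mu_v=\sum q^{r_n}$ taken over the remaining flows. Its variance is at most $\min\{\mu_v,\rho_v-\mu_v\}$. The inequality $q^r\ge q-(r-1)^+$ and Jensen's inequality give, for $\rho_v>0$,
$$\mu_v\ge q\rho_v-x_v,\qquad\mu_v\ge\rho_v\,q^{1+x_v/\rho_v}.\tag{9}$$

*Step 1: Deviations.* Call $v$ *exceptional* if $\rho_{v+1}<\mu_v-\mu_v^{3/4}$. Let $Z$ be the maximum of $1$ and all $\mu_v$ with $v$ exceptional.

Fix $i\ge0$, and consider the steps with $\mu_v\in[2^i,2^{i+1})$. The first of them has variance at most $2^{i+1}$, and it leaves at most $2^{i+1}$ flows in expectation. Each later variance is at most the mean decrement of its step, so the later variances have expected sum at most $2^{i+1}$. By Chebyshev's inequality, one of the steps considered is exceptional with probability at most $2^{i+2}/2^{3i/2}$. It follows that $\Pr(Z\ge2^i)\le C2^{-i/2}$, and
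$$\mathbb E\log_{1/q}Z\le C.\tag{10}$$

Put $K=\max\{k,16Z\}$. We will prove that, on every sample path,
$$V\ge\psi_K(q^{s_a})-C.\tag{11}$$
The lemma then follows from (10) and Lemma 2(b).

If $K>M$, then (11) is trivial. Otherwise, define
$$s=\min\{s_a-1,\lfloor\log_{1/q}(M/K)\rfloor\}\ge0,\qquad y_v=Mq^v,\qquad b=y_s\ge K.$$
Since $s<s_a$, we have $\hat X_{\sigma_a+s}\le b$. Therefore
$$x_v\le b\,q^{-|v-s|/2}\quad\text{for all }v\ge0.\tag{12}$$

*Step 2: Geometric decay.* Choose an integer $c$, depending only on $q$, such that
$$q^{-c}\ge2,\qquad\sum_{i>c}\big(q^{i/2-1}+q^{(i-1)/4}\big)\le\tfrac12.$$
Put $v_1=(s-c)^+$ and $\beta_0=1$. For $v<v_1$, let
$$\beta_{v+1}=\beta_v-q^{(s-v)/2-1}-q^{(s-v-1)/4}\ge\tfrac12.$$

We show by induction that $\rho_v\ge\beta_vy_v$ for $v\le v_1$. Suppose this holds at some $v<v_1$. By (9) and (12),
$$\mu_v\ge\mu':=\big(\beta_v-q^{(s-v)/2-1}\big)y_{v+1}\in[y_{v+1}/2,\ y_{v+1}].$$
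Since $\mu'\ge b/2>Z$, the step is not exceptional. The function $\mu-\mu^{3/4}$ is increasing for $\mu\ge1$, so $\rho_{v+1}\ge\mu'-y_{v+1}^{3/4}$. Also, $b\ge1$ gives $y_{v+1}^{-1/4}\le q^{(s-v-1)/4}$. Hence $\rho_{v+1}\ge\beta_{v+1}y_{v+1}$.

It follows that $\rho_{v_1}\ge b$. Indeed, $\rho_{v_1}\ge bq^{-c}/2$ if $v_1>0$, and $\rho_0\ge M\ge b$ otherwise. In particular, $V>v_1$.

*Step 3: Replication.* Define an increasing sequence by
$$z_0=1,\qquad z_{i+1}=2z_i\,q^{-1-z_iq^{-(i+c)/2}}.$$
Suppose that $\rho_{v_1+i}\ge b/z_i$ and $z_{i+1}\le b/K$. Since $|v_1+i-s|\le i+c$, (9) and (12) give
$$\mu_{v_1+i}\ge2b/z_{i+1}\ge2K.$$
This step is not exceptional, and its mean exceeds $16$. Hence $\rho_{v_1+i+1}\ge\mu_{v_1+i}/2\ge b/z_{i+1}\ge k$. By induction, $V>v_1+i$ whenever $z_i\le b/K$.

It remains to bound $z_i$. Since $z_i\ge q^{-i}$, we have $\log_2z_{i+1}\le C_0z_i^2$ for a constant $C_0$. Choose $C_1\ge1$ with $C_1-\log_2C_1\ge2C_0$. Then $C_1z_{i+1}^2\le2^{C_1z_i^2}$, and so $z_i\le\tau_{i+\log^*C_1}$. Therefore
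$$V\ge s+\log^*(b/K)-C.$$
Since $\psi_K(q^{s_a})\le s+1+\log^*(b/K)$, this proves (11). ∎

The third lemma limits how far updates can share extra copies. For finite $\sigma_a$, put $\alpha_a=q^{s_a+m_a/4}$.

**Lemma 6.** *There is a constant $C_2$ such that, on every sample path, if $j\in B$ and $\sigma_j<\infty$, then*
$$\sum_{a\in B,\ a\le j}\alpha_a\le C_2(1+\omega_j).$$

*Proof.* For the slots $a$ in this sum, (7) and monotonicity give $j\le\sigma_a\le\sigma_j$. Slots with a common value of $\sigma_a$ have distinct values of $m_a$. The sum is therefore at most
$$\frac1{1-q^{1/4}}\sum_{\sigma=j}^{\sigma_j}q^{s(\sigma)}.$$

If $\sigma+s(\sigma)\ge\sigma_j$, then $q^{s(\sigma)}\le q^{\sigma_j-\sigma}$. These terms total at most $1/p$.

Group the other terms by $t=\sigma+s(\sigma)\in[j,\sigma_j)$. Within a group, the exponents $s(\sigma)$ are distinct integers with $q^{s(\sigma)}<\hat X_t/M$. The group thus contributes at most $\hat X_t/(pM)$. Finally,
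$$\sum_{t=j}^{\sigma_j-1}\hat X_t\le\sum_{u\ge0}X_u\sum_{t=j}^{\sigma_j-1}q^{|u-t|/2}\le\frac{2M\omega_j}{1-\sqrt q}+\frac{2M}{(1-\sqrt q)^2},$$
where the last term covers the slots $u\notin[j,\sigma_j)$. ∎

*Proof of Theorem 2.* Set $\tilde f_a=\alpha_aq^{p\omega_a/2}$ if $\sigma_a<\infty$, and $\tilde f_a=0$ otherwise. Fix a window $B$, and let $F_j$ denote the sum in Lemma 6, so that $\omega_j\ge F_j/C_2-1$. The numbers $\alpha_j$ are the increments of $F_j$. Comparing with the integral of a decreasing function gives
$$\sum_{j\in B}\tilde f_j\le q^{-1}\sum_{j\in B:\ \sigma_j<\infty}\alpha_j\,q^{pF_j/(2C_2)}\le q^{-1}\int_0^\infty q^{py/(2C_2)}\,dy.$$
Let $C_3\ge1$ bound the right side, and put $f_a=\tilde f_a/C_3$. Then (2) holds on every sample path. If $\pi$ never replicates, then $s(\cdot)\equiv\infty$ and $\boldsymbol f=\boldsymbol0$.

For $k>M$, we have $\psi_k=0$. Moreover, $\mathbb ED_{a,k}\ge\gamma_k$, because the mean decrement of $R_a$ is at most $pM$ per slot.

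For $k\le M$, we have $D_{a,k}\ge\sigma_a-a$, so we may assume $\mathbb E\sigma_a<\infty$. By Lemma 2(a),
$$\psi_k(f_a)\le\psi_k(q^{s_a})+m_a/4+p\omega_a/2+\log_{1/q}C_3.$$
Adding the bounds of Lemmas 4 and 5 now gives $\mathbb ED_{a,k}\ge\gamma_1+\mathbb E\psi_k(f_a)-C$. Since $\gamma_1\ge\gamma_k$, the theorem follows. ∎

## Appendix C: Proof of Theorem 3

A nonnegative sequence that rises by at most one per step, and whose time-averages are bounded, is $O(\sqrt T)$ at time $T$. Applied to $\Delta_0$, this gives
$$\sum_{a<T}g_a=W(T-1)-w=T+o(T).\tag{13}$$
Define
$$Q_k(T)=\sum_{t<T}\big[\Delta_0(t)+g_t(\gamma_k+\psi_k(f_t^*))\big].$$
By (13), $\limsup_TQ_k(T)/T=\Theta_k$.

*Upper bound.* Equality holds in (1) for SR($\boldsymbol f^*$). Summing over $t$ and applying Theorem 1 gives
$$\sum_{t<T}\mathbb E\Delta_{[k]}(t)\le\sum_{t<T}\Delta_0(t)+\sum_{a<T}g_a\mathbb ED_{a,k}\le Q_k(T)+CT+o(T).\tag{14}$$

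*Lower bound.* Let $\bar\Delta_{[k],\pi}<\infty$, so that $\mathbb E\Delta_{[k],\pi}(T-1)=o(T)$. Let $\pi'$ follow $\pi$ in slots $0,\ldots,T-1$ and then serve the flows one at a time, without replication, until each has succeeded. This last stage takes $N/p$ slots in the mean, whatever the past. It matters only for slots $a$ with $R_a(T-1)\ge k$. By (1), these have total weight at most $\Delta_{[k],\pi}(T-1)$. Hence
$$\sum_{a<T}g_a\mathbb ED_{a,k}^{\pi'}\le\sum_{t<T}\mathbb E\big[\Delta_{[k],\pi}(t)-\Delta_0(t)\big]+\frac Np\,\mathbb E\Delta_{[k],\pi}(T-1).$$

Apply Theorem 2 to $\pi'$. Then apply Lemma 2(c), with $h_a=f_a^*$, to each complete window in $[0,T)$ that has $G_B>0$. By (13), the last incomplete window has weight $o(T)$. We obtain
$$\sum_{t<T}\mathbb E\Delta_{[k],\pi}(t)\ge Q_k(T)-CT-o(T).\tag{15}$$

Dividing (14) and (15) by $T$ proves the first claim. Multiplying them by $c_k$ and summing over the ranks with $c_k>0$, before taking limits, proves the second.

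For (5), use SR($\boldsymbol0$) in the upper bound. In the lower bound, $\pi'$ never replicates, so Theorem 2 applies with $\boldsymbol f=\boldsymbol0$. Both bounds then contain $\psi_k(0)=\log^+_{1/q}(M/k)$, which proves (5). ∎
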